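# The Exact Clustering Threshold of Binary and Discrete Inner-product Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when a two-class Gaussian mixture $\mathcal N(\pm\mu,I_p)$ can be clustered, by any method, from the quantized inner products of $n$ samples, in the regime $p/n\to c$. For every quantizer, including the sign function, the transition occurs at
$$\frac{c}{\|\mu\|^4}+\frac{c\,t_*}{(1+\|\mu\|^2)^2}=1,$$
where $t_*$ is obtained by matching the Fisher information of the quantizer with the free Fisher information of a limiting kernel spectrum. The threshold lies strictly between that of the unquantized data and that of quantized spectral clustering. Thus discrete kernels lose information, but less than their eigenvectors suggest, and spectrally equivalent kernels need not be statistically equivalent.

## 1 Introduction

Kernel methods access $n$ data vectors through $n^2$ similarities, which one would like to store on one or two bits each. Random matrix theory explains why this often does little harm. When $n$ and the dimension $p$ are comparable, the matrix $\{f(x_i^{\sf T}x_j/\sqrt p)\}$ has the limiting spectrum of a linear kernel plus independent noise [CS13, DV13]. For two-class mixtures, Liao and Couillet [LC19] found that its informative eigenvectors depend on only three Gaussian moments of $f$, and proposed replacing $f$ by a three-valued function. Liao, Couillet and Mahoney [LCM21] then located the phase transition of spectral clustering with quantized kernels.

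These results describe one algorithm. They leave open how much class information the stored bits contain. For unquantized data, the spectral transition is known to be optimal [Mio17]. For binary kernels, which form the dense case of the Gaussian mixture block model [LS23, FZ26], we know of no sharp threshold in this regime. The entries are dependent given the labels, and the rotational invariance used for spiked models with structured noise [DLM24] is absent.

In this paper we find the threshold for every quantizer. Above it, we cluster by first *decoding* the kernel matrix. Below it, we prove that all estimators fail.

The decoder alternates entrywise and spectral steps, following expectation-consistent inference and orthogonal message passing [OW05, MP17, RSF19]. Its spectral step comes from [BABP16]. Reconstruction of matrices of linear rank is studied in [MKMZ22, MTM+24, XMZK25] and, under non-Gaussian noise, in [HCM+26, Den26]. We claim no priority for the reconstruction statements proved along the way, which use graph polynomials [AMP16, JP24] and an area argument as in [DM14]. Such statements do not decide clustering, because the classes affect only $O(n^{3/2})$ of the $n^2$ bits. Our main technical contribution is an inequality that passes from the posterior law of a typical *entry* to that of a *label*.

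Section 2 presents the model. Section 3 states the results and the ideas behind them, Section 4 draws practical consequences, and Section 5 concludes. Proofs are in the appendices.

*Notations*: $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable or vector. $H$ and $I$ denote entropy and mutual information, and $\xi\sim\mathcal N(0,1)$. The constant $C$ does not depend on $n$.

## 2 System model and preliminaries

### 2.1 Basic setting

Let $x_i=y_i\mu+z_i$ for $1\le i\le n$, with independent uniform labels $y_i\in\{\pm1\}$ and independent $z_i\sim\mathcal N(0,I_p)$. Write $X=[x_1,\dots,x_n]$, $Z=[z_1,\dots,z_n]$ and $u=X^{\sf T}\mu$.

**Assumption 1.** $c_n=p/n\to c\in(0,\infty)$ and $\|\mu\|^2=\rho>0$.

A *quantizer* is given by thresholds $\theta_1<\dots<\theta_\ell$, $\ell\ge1$, which cut $\mathbb R$ into cells. Let $Q(s)$ be the cell containing $s$. We observe only
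$$Y_{ij}=Q(S_{ij}),\qquad S_{ij}=x_i^{\sf T}x_j/\sqrt p,\qquad i\ne j .$$
This covers the sign kernel and the three-valued kernels of [LC19]. Arrays indexed by $i\neq j$ are viewed as matrices with zero diagonal.

Clustering is *possible* if some estimator $\hat y(Y)\in\{\pm1\}^n$ satisfies $\mathbb P(|\hat y^{\sf T}y|\ge\varepsilon n)\to1$ for some $\varepsilon>0$. It is *impossible* if $\hat y^{\sf T}y/n\to0$ in probability for every estimator.

### 2.2 The spectral threshold

Set
$$\Lambda(t)=\frac c{\rho^2}+\frac{ct}{(1+\rho)^2}.\tag{1}$$
For a centered kernel function $f$, let $a_1=\mathbb E[\xi f(\xi)]$, $a_2=\mathbb E[\xi^2f(\xi)]/\sqrt2$ and $\nu=\mathbb Ef(\xi)^2$. When $a_1>0$ and $a_2=0$, the transition of [LCM21] can be written as $\Lambda(t_f)=1$, with $t_f=\nu/a_1^2-1$. The spectrum thus treats $f(S)/a_1$ like $S+\sqrt{t_f}\,W$, where $W$ is an independent symmetric matrix with standard Gaussian entries.

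### 2.3 Two Fisher informations

For $v\in(0,1]$, write $\xi=m+\sqrt v\,\xi'$ with independent $m\sim\mathcal N(0,1-v)$ and $\xi'\sim\mathcal N(0,1)$. Let $P_v(A\mid m)=\mathbb P(\xi\in A\mid m)$. The Fisher information of the quantizer is
$$\mathsf J(v)=\mathbb E\sum_{\text{cells }A}\frac{(\partial_mP_v(A\mid m))^2}{P_v(A\mid m)} .$$

Let $\mathcal L_t$ be the limiting spectral measure of $(S+\sqrt tW)/\sqrt n$. Its Cauchy transform $G(z)=\int(z-x)^{-1}\mathcal L_t(dx)$ solves
$$z=\frac1G+tG+\frac G{1-G/\sqrt c}.\tag{2}$$
For $t>0$ it has a density $\varrho_t$, and its free Fisher information is $\Phi(t)=\frac{4\pi^2}3\int\varrho_t^3$.

**Lemma 1.** *The system*
$$\mathsf J(v)=\Phi(t)=\frac1{v+t}\tag{3}$$
*has a unique solution $(v_*,t_*)\in(0,1]\times(0,\infty)$. It is continuous in $c$, and $t_*<1/\mathsf J(1)-1$.*

## 3 Theoretical results

**Theorem 1 (Clustering threshold).** *Let Assumption 1 hold, and let $Q$ be any quantizer.*

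1. *If $\Lambda(t_*)>1$, clustering from $Y$ is impossible.*
2. *If $\Lambda(t_*)<1$, clustering from $Y$ is possible, in time $e^{o(n)}$.*

### 3.1 Decoding the kernel matrix

Suppose the other entries predict $S_{ij}$ by $M_{ij}$, with Gaussian error of variance $v$. Then
$$R_{ij}=M_{ij}+\partial_m\log P_v(Y_{ij}\mid M_{ij})/\mathsf J(v)$$
behaves like $S_{ij}$ plus noise of variance $t=1/\mathsf J(v)-v$. In turn, a suitable matrix function of $R$ gives predictions with error $1/\Phi(t)-t$. The fixed point of these two steps is (3).

**Proposition 1 (Decoding).** *For every $\varepsilon>0$, a bounded number of entrywise operations and matrix products applied to $Y$ gives a symmetric matrix $R$ with the following property. For some $t$ with $|t-t_*|<\varepsilon$ and every polynomial $q$, the quantities $\frac1n\operatorname{tr}q(R/\sqrt n)$ and $\frac1nu^{\sf T}q(R/\sqrt n)u$ have the same limits in probability as when $R=S+\sqrt tW$.*

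When $\Lambda(t)<1$, this confines a fraction of $u$ to an observable subspace of dimension $o(n)$. We search that subspace using held-out samples.

### 3.2 The noise that cannot be removed

For $s$ in the cell $(l,r]$, let
$$\chi_h(s)=h^{-1}(1_{s\le l+h}-1_{s>r-h}).$$
For small $h$, correlating with $\chi_h(S_{ij})$ measures the response to a shift of $S_{ij}$. In the next statement the samples are numbered $0,\dots,n$, and $\mathbb E_0$ integrates over sample $0$ only.

**Proposition 2 (Residual noise).** *Let $\mu=0$. For every $\varepsilon>0$ and every sufficiently small $h$, there is a symmetric, permutation-equivariant array $N$ of polynomials in $Z$ such that:*

1. *For any side information $\Xi$ with $I(Z;\Xi)=o(n^2)$, the average over pairs of $\|\mathbb E[N_{ij}-t_*\chi_h(S_{ij})\mid Y,\Xi]\|_2^2$ is at most $\varepsilon^2+o(1)$.*
2. *$\mathbb E_0N_{0j}=0$ and $\mathbb E_0[N_{0j}z_0]=0$. Moreover $\{\mathbb E_0[N_{0j}N_{0k}]\}_{j,k\geq1}=tI_n+b_n\mathbf 1\mathbf 1^{\sf T}+\mathcal E$, where $b_n$ is a scalar, $|t-t_*|\le\varepsilon$ and $\mathbb E\|\mathcal E\|\to0$.*
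3. *Given the other samples, the integral operator $\mathcal K$ on Gaussian $L^2$ with kernel $(z_0,z_j)\mapsto N_{0j}$ satisfies $\mathbb E\|\mathcal K\|^6=O(n^{-4})$.*

### 3.3 From entries to labels

To prove impossibility, we add a test sample and consider the best estimate $a$ of $\mu^{\sf T}z_0$. Its second moment $s$ is the Fisher information about the test label, and it controls every overlap in the problem.

We split $a$ into a part linear in $z_0$ and a remainder. Since $\mu$ is poorly known, the linear part has squared norm at least $sc/\rho^2$. By Proposition 2, a statistic that responds to the entries $S_{0j}$ must also contain the noise $N_{0j}$. This forces the remainder to have squared norm at least $sct_*/(1+\rho)^2$. Hence $s\ge\Lambda(t_*)s$. Appendix E makes this argument precise.

## 4 Practical consequences: the price of binary kernels

Let $\rho(t)$ be the value of $\rho$ at which $\Lambda(t)=1$. It increases with $t$, and $\rho(0)=\sqrt c$ is the unquantized threshold.

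**Corollary 1.** *For every centered $f$ that is constant on the cells of $Q$ and has $a_1\ne0$,*
$$\sqrt c<\rho(t_*)<\rho(t_f).$$

Indeed, $\mathsf J(1)=\mathbb E(\mathbb E[\xi\mid Q(\xi)])^2\ge a_1^2/\nu$ by the Cauchy–Schwarz inequality, so $0<t_*<t_f$ by Lemma 1. No choice of values for the cells brings the transition of [LCM21] down to the true threshold.

For the sign kernel, $t_f=\pi/2-1$ and
$$\mathsf J(v)=\frac2{\pi v}\,\mathbb E\,\frac{e^{-m^2/v}}{1-\operatorname{erf}(m/\sqrt{2v})^2}.$$

**Remark 1 (On the equivalence of kernels).** The sign function has the same $(a_1,a_2,\nu)$ as the cubic $c_3x^3+c_1x$ with $c_3=\sqrt{(1-2/\pi)/6}$ and $c_1=\sqrt{2/\pi}-3c_3>0$. This cubic is increasing, so its kernel matrix determines $S$ and permits clustering whenever $\rho>\sqrt c$. For $\sqrt c<\rho<\rho(t_*)$, clustering is therefore possible from the cubic kernel and impossible from its binary spectral equivalent.

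## 5 Concluding remarks

The clustering threshold of a quantized kernel is given by the spectral formula, with the quantization noise $t_f$ reduced to $t_*$. Unlike $t_f$, the quantity $t_*$ depends on $p/n$ and on the whole quantizer.

We have not treated the critical case $\Lambda(t_*)=1$, non-Gaussian data, or classes with different covariances. The decoder runs in polynomial time, but the final search does not. Removing that search would require control of the individual outliers of $R$.

## A The scalar equations and proof of Lemma 1

We need a larger family of observations. Fix a quantizer $Q'$ refining $Q$. For $(\pi,\pi',\lambda)\in(0,1]\times[0,1]\times[0,\infty)$, the *channel* outputs a triple $O$ consisting of:

- $Q(\xi)$ with probability $\pi$, and an erasure otherwise;
- independently, $Q'(\xi)$ with probability $\pi'$, and an erasure otherwise;
- $\sqrt\lambda\,\xi$ plus standard Gaussian noise.

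Thus $O$ is a function of $\xi$ and of a standard Gaussian $w\in\mathbb R^3$. The original observation is the channel $(1,0,0)$. Put
$$e(v)=\mathbb E\operatorname{Var}(\xi\mid m,O),\qquad \varsigma=\frac{\mathbb E[\xi\mid m,O]-m}v,\qquad \mathsf J(v)=\mathbb E\varsigma^2=\frac{v-e(v)}{v^2},\qquad \mathsf I(v)=I(\xi;O\mid m).$$
Since $\varsigma$ is the score in $m$, this extends the definition of $\mathsf J$. With $\mathsf T(v)=1/\mathsf J(v)-v$ and $\mathsf V(t)=1/\Phi(t)-t$, system (3) reads $t=\mathsf T(v)$, $v=\mathsf V(t)$.

**The channel side.** Knowing $m$ amounts to observing $\xi$ in Gaussian noise with signal-to-noise ratio $1/v-1$. The derivative identities of [GWSV11] therefore give $\mathsf I'=\mathsf J/2$ and $e'=\mathbb E[\operatorname{Var}(\xi\mid m,O)^2]/v^2$.

Since $1/\mathsf T=1/e-1/v$, Jensen's inequality shows that $\mathsf T$ is nondecreasing. For the channel $(1,0,0)$ it is strictly increasing, because the conditional variance is not constant when $v<1$.

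The likelihoods are log-concave, so the conditional variance lies in $(0,v]$. It is less than $v$ with positive probability. Hence $e/v$ and $\mathsf T(v)/v=e/(v-e)$ are strictly decreasing. As $v\mathsf J(v)=1-e/v$ is monotone and $\int_0^1\mathsf J\le2\mathsf I(1)<\infty$, we get $\mathsf T(v)/v\to\infty$ as $v\to0$.

**The spectral side.** Let $\mathsf s$ and $\mathsf w$ be free, with $\mathsf s\sim\mathcal L_0$ and $\mathsf w$ standard semicircular. Let $\langle\cdot\rangle$ be the trace, and set $\mathsf r=\mathsf s+\sqrt t\,\mathsf w\sim\mathcal L_t$. We use the following facts [Bia97, Voi98].

- There is a centered $\mathsf h\in L^2(\mathcal L_t)$, with squared norm $\Phi(t)$, such that $\int q\,\mathsf h\,d\mathcal L_t=\iint\frac{q(x)-q(x')}{x-x'}d\mathcal L_t\,d\mathcal L_t$ for all polynomials $q$.
- The conditional expectation of $\mathsf w$ given $\mathsf r$ is $\sqrt t\,\mathsf h(\mathsf r)$.
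- $\mathsf V$ is nondecreasing (the free Stam inequality).
- The densities $\varrho_t$ are locally uniformly Hölder, so $\Phi$ is continuous in $(c,t)$.

We have $\mathsf V>0$, since otherwise $\mathsf w$ would be a function of $\mathsf r$ and would commute with $\mathsf s$. Also $1=\langle\mathsf r\,\mathsf h(\mathsf r)\rangle^2\le(1+t)\Phi(t)$, with equality only for a semicircle law. Since $\langle\mathsf r^3\rangle=c^{-1/2}$, we get $\mathsf V<1$.

Next, $\mathsf V(t)/t$ is nonincreasing. To see this, use the subordination $G_t(z)=G_0(\omega)$, $\omega=z-tG_t(z)$. For $\Im z>0$ it gives
$$|tG_0'(\omega)|\le-t\,\Im G_t/\Im\omega<1 .$$
Thus $|tG_t'|\le|1-tG_t'|$, that is, $2t\,\Re G_t'\le1$. Put $\varrho=-\Im G_t(x+i\eta)/\pi$. The equation $\partial_tG_t=-G_tG_t'$ and an integration by parts give
$$\frac d{dt}\Big(t\int\varrho^3\Big)=\int\varrho^3\,(1-2t\,\Re G_t')\ge0 .$$
Letting $\eta\downarrow0$ shows that $t\Phi(t)$ is nondecreasing, as required.

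**The fixed point.** By the above, $\mathsf V(\mathsf T(v))/v$ is continuous and strictly decreasing, from $+\infty$ at $0$ to a value below $1$ at $v=1$. So (3) has a unique solution for each channel, with $v_*<1$. It is continuous in the parameters, and the iterates of $\mathsf V\circ\mathsf T$ started at $1$ decrease to $v_*$. For the original channel, $t_*=\mathsf T(v_*)<\mathsf T(1)$. This proves Lemma 1. ∎

## B Proof of Proposition 1

Take $\mu=\sqrt\rho\,e_1$, where $\rho=0$ is now allowed. Give each pair $\{i,j\}$ an independent copy $w_{ij}$ of $w$. Let $F$ be a measurable vector-valued function of polynomial growth, and put $F_{ij}=F(S_{ij},w_{ij})$.

A *program* consists of finitely many polynomials $g_k,q_k$. Starting from $M^0=0$, it computes
$$R^k_{ij}=g_k(M^{k-1}_{ij},F_{ij})-\alpha_k-\alpha_k'M^{k-1}_{ij},\qquad M^k_{ij}=\sqrt n\,[q_k(R^k/\sqrt n)]_{ij}-\kappa_kR^k_{ij}.$$
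The constants are defined recursively, together with centered Gaussian pairs $(\xi,m_k)$ independent of $w$, starting from $m_0=0$. With $g=g_k(m_{k-1},F(\xi,w))$, set
$$\alpha_k=\mathbb Eg,\quad\alpha_k'=\mathbb E\partial_mg,\quad\beta_k=\mathbb E[\xi(g-\alpha_k'm_{k-1})],\quad t_k=\mathbb E(g-\alpha_k-\alpha_k'm_{k-1}-\beta_k\xi)^2 .$$
Let $\mathsf r=\beta_k\mathsf s+\sqrt{t_k}\,\mathsf w$, and let $\kappa_k$ be the mean difference quotient of $q_k$ at two independent points drawn from the law of $\mathsf r$. With $\mathsf m=q_k(\mathsf r)-\langle q_k(\mathsf r)\rangle-\kappa_k\mathsf r$, set $\mathbb E\xi m_k=\langle\mathsf{sm}\rangle$ and $\mathbb Em_k^2=\langle\mathsf m^2\rangle$.

At size $n$ the constants are computed with $c_n$ in place of $c$. They are polynomials in finitely many joint moments of $(\xi,F(\xi,w))$.

**Lemma 2.** *For every $F$ and every program:*

1. *The joint moments of $(S_{12},M^k_{12},F_{12})$ converge to those of $(\xi,m_k,F(\xi,w))$.*
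2. *For every polynomial $q$, both $\frac1n\operatorname{tr}q(R^k/\sqrt n)$ and $\frac1nu^{\sf T}q(R^k/\sqrt n)u$ converge in $L^2$ to the same limits as for $\beta_kS+\sqrt{t_k}W$.*
3. *Suppose $\rho=0$ and $F$ does not depend on $w$. Then $\limsup\|R^k_{12}-\beta_kS_{12}-N_{12}\|_2$ can be made arbitrarily small by a linear combination $N$ of blocks (defined below) that involve no $w$.*

We first treat polynomial $F$.

**Power counting.** Regard samples and features as two types of vertices. A feature–sample edge carries the entry $x_{li}$ of $X$, and a sample–sample edge carries $w_{ij}$. These variables are independent. The entry $x_{li}$ is centered with variance $\gamma_l$, where $\gamma_1=1+\rho$ and $\gamma_l=1$ otherwise.

Take a fixed simple graph with typed vertices, one or two roots, and $r$ other vertices, none of which is isolated. A *term* is an array of the form
$$n^{-r/2}\sum_\phi\omega(\phi)\prod_{\text{edges }e}P_{e,\phi}.$$
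The sum runs over injective type-preserving labelings with the roots prescribed. The weight $\omega$ is bounded and deterministic. Each $P_{e,\phi}$ is a centered polynomial, of bounded degree and coefficients, in the variable on $\phi(e)$.

Every moment of an entry of a term is $O(1)$, because a nonzero expectation uses each non-root vertex at least twice. Let $\mathcal T$ be the set of finite sums of terms, and write $A\equiv B$ if $A-B\in n^{-1/2}\mathcal T$.

To multiply two terms, split the sum according to which vertices coincide. On each common edge, write the product as its mean plus a centered part. Then sum out the non-root vertices left without edges, and call these *erased*. Every edge at an erased vertex is common to both graphs.

Let $s$ count the coincidences, other than those imposed by the product, whose vertex is not erased. Comparing normalizations gives:

- each contribution to $A_{ab}B_{ab}$ is $n^{-s/2}$ times a term;
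- each contribution to $(A*B)_{ab}=n^{-1/2}\sum_{k\ne a,b}A_{ak}B_{kb}$ is $n^{(\epsilon-s)/2}$ times a term, where $\epsilon=1$ if $k$ is erased and $\epsilon=0$ otherwise.

If $(\epsilon,s)=(1,0)$, the whole component of $k$ in each graph is erased. Hence $A*B\in\mathcal T$ if either graph connects its two roots. In general, $A*B\in\sqrt n\,\mathcal T$.

**Chains and blocks.** We define special terms recursively.

- A *link* is a feature–sample edge with factor $x_{li}$, or a block.
- A *chain* is a series composition of one or more links. Its feature vertices may carry powers of $\gamma_l$ as weights.
- A *strand* is a chain with at least two links whose roots are samples.
- A *block* is a parallel composition of strands and possibly one edge between two sample roots. It must contain that edge or at least two strands.

By induction, a link stays connected after deleting any vertex, and a chain stays connected after deleting either root. The non-root vertices of a strand form a nonempty connected graph.

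**Entrywise products.** Multiply a parallel composition of strands by one more strand $B$. If $s=0$, either nothing coincides, or the whole interior of $B$ is erased together with that of one other strand. Therefore
$$(A_1\|\cdots\|A_r)\,B\equiv(A_1\|\cdots\|A_r\|B)+\sum_i\mathbb E[A_iB]\,\big(\|_{j\ne i}A_j\big).$$
This is the recursion for Wick polynomials of Gaussian variables. Multiplying by a centered polynomial of $w_{ab}$ just adds the root edge.

So strands have asymptotically Gaussian joint moments and are independent of $w_{ab}$. Moreover, a polynomial in strands and $w_{ab}$ is $\equiv$ to its Gaussian mean, plus its first Hermite component in the strands, plus a combination of blocks.

**Matrix products.** Write $\hat A=A/\sqrt n$. Call a matrix *negligible* if its off-diagonal part lies in $n^{-1}\mathcal T$ and its diagonal lies in $n^{-1/2}\mathcal T$. By the power counting, negligible matrices stay negligible when multiplied by each other, by bounded deterministic diagonal matrices, or by $\hat A$ for a chain $A$.

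Let $A$ be a chain made of $A'$ followed by a last link $L$. Let $B$ be a link, and let $AB$ denote the concatenated chain. Then
$$\hat A\hat B=\widehat{AB}+\hat A'\operatorname{diag}\Big(\frac1n\sum_k\mathbb E[L_{bk}B_{kb}]\Big)_b+\text{negligible},\tag{4}$$
with $\hat A'=I$ if $A=L$. There are three cases to check.

- If $(\epsilon,s)=(0,0)$, nothing is erased, because $A$ minus $k$ is connected. This gives the concatenation.
- If $(\epsilon,s)=(1,1)$, let $v$ be the surviving common vertex. Since $B-v$ is connected, it is entirely erased, so $v=b$. In $A$, the vertex $v$ cuts off a copy of $B$, which must be the last link.
- On the diagonal, a leading contribution has $k$ erased and $s=0$. Both graphs are then erased except for the root, so the contribution is deterministic and $A=L$.

**Induction for polynomial $F$.** Suppose that $M^{k-1}$ is $\equiv$ to a combination of strands, and that the covariances of $(S_{12},M^{k-1}_{12})$ have the stated values up to $O(n^{-1/2})$. The array $S$ is a multiple of a strand. The entrywise rule gives $R^k\equiv\beta_kS+N$, where $N$ is a symmetric combination of blocks with variance $t_k+O(n^{-1/2})$.

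Up to a negligible matrix, $\hat S=\hat X^{\sf T}\hat X/\sqrt{c_n}-\sqrt{c_n}I$. So (4) expands $q(\hat R^k)$ and $\hat Xq(\hat R^k)\hat X^{\sf T}$ into a deterministic diagonal, chains spelled with the letters $X,X^{\sf T},N$, and a negligible matrix.

The coefficients depend on $N$ only through $t_k$. They are therefore the same as for the one-edge block $\sqrt{t_k}W$. This proves item 2, since $u^{\sf T}$ is proportional to the first row of $X$. By exchangeability, it also gives the covariances of $(S_{12},M^k_{12})$.

The only word between samples that is not a strand is the single letter $N$. Gaussian integration by parts in $W$ identifies its coefficient in $q_k(\hat R^k)$ as $\kappa_k$. The program subtracts it, which closes the induction. Items 1 and 3 follow.

**General $F$.** The expectations in items 1 and 2, including second moments, are sums of $n^{O(1)}$ monomials that each involve a bounded number of samples.

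On these samples, the contribution of features $2,\dots,p$ to $(S_{ij})$ is a normalized i.i.d. sum. The summands have all moments and identity covariance. Their characteristic function is $O(\|\cdot\|^{-1/2})$, so some power of it is integrable. By [BR76, Theorem 19.2], the density has an Edgeworth expansion of any order $J$, with uniform error $o(p^{-J/2})(1+\|s\|)^{-J-2}$.

Expand also in the shifts $x_{1i}x_{1j}/\sqrt p$, and take $J$ large. Each expectation then equals $\mathcal P_n(\mathbf m(F))+o(1)$. Here $\mathbf m(F)$ is a fixed finite list of joint moments of $(\xi,F(\xi,w))$, and $\mathcal P_n$ is a polynomial of bounded degree that does not depend on $F$.

The $\mathcal P_n$ lie in a fixed finite-dimensional space, and polynomials are dense in every Gaussian $L^q$, $q<\infty$. Hence evaluation at $\mathbf m(F)$ is a finite linear combination of evaluations at $\mathbf m(F')$ with $F'$ polynomial. So $\mathcal P_n(\mathbf m(F))$ converges, and the limit is continuous in $\mathbf m(F)$. This extends items 1 and 2.

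For item 3, apply the same argument to the pair $(F,F')$ and to $\mathbb E(R^k_{12}[F]-R^k_{12}[F'])^2$. For polynomial pairs this quantity converges by the entrywise rule. Its limit is therefore continuous, and it vanishes at $F'=F$. Choosing a polynomial $F'$ close to $F$ proves Lemma 2. ∎

**Choice of the program.** Fix a channel, and let $F$ consist of bounded functions of its output. Call $v$ *reachable* if some program has $\mathbb E\xi m_k=\mathbb Em_k^2=1-v$. The value $1$ is reachable.

Let $v$ be reachable and put $g^\star=m+\varsigma/\mathsf J(v)$. We have $\mathbb E[\varsigma\mid m]=0$ and $\mathbb E[\varsigma(\xi-m)]=v\mathsf J(v)$. Hence $g^\star-\xi$ is orthogonal to $1,m,\xi$ and has variance $\mathsf T(v)$. Enlarge $F$, approximate $g^\star$ in $L^2$ by a polynomial in $(m,F)$, and rescale. This gives $\beta=1$ and $t$ arbitrarily close to $\mathsf T(v)$.

Next let $q$ be the projection of $x$, in $L^2(\mathcal L_t)$, on the polynomials of degree at most $D$ that are orthogonal to $1$ and $\mathsf h$. Then $\kappa=0$ and
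$$\langle\mathsf s\,q(\mathsf r)\rangle=\langle\mathsf r\,q(\mathsf r)\rangle=\langle q(\mathsf r)^2\rangle\xrightarrow[D\to\infty]{}1+t-1/\Phi(t)=1-\mathsf V(t).$$
So reachable values come arbitrarily close to $\mathsf V(\mathsf T(v))$, and by iteration to $v_*$. One more entrywise step and Lemma 2 prove Proposition 1. ∎

## C Proof of Proposition 2

Here $\mu=0$. Apply a channel independently to every $S_{ij}$, call the result $\mathbf O$, and put $\mathcal J_n(\pi,\pi',\lambda)=I(Z;\mathbf O)/\binom n2$.

We use one known formula. For Gaussian noise, [MTM+24, Theorem 4.3] gives, in our normalization,
$$\binom n2^{-1}I(Z;S+\sqrt tW)\to\mathcal G(t):=\iint\log|x-x'|\,d\mathcal L_t\,d\mathcal L_t-\frac{\log t}2+\frac14 .\tag{5}$$
Omitting the diagonal changes this information by only $O(n)$. The free de Bruijn identity [Voi98] gives $\mathcal G(t)=\frac12\int_t^\infty(1/s-\Phi(s))\,ds$.

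**A saddle point.** Let
$$\mathcal F(t,v)=\mathcal G(t)+\mathsf I(v)-\tfrac12\log(1+v/t).$$
The derivative $\partial_t\mathcal F$ has the sign of $v-\mathsf V(t)$, so $t$ maximizes $\mathcal F(\cdot,\mathsf V(t))$. Along the ray through $(t_*,v_*)$, the derivative with respect to the logarithm of the scale is $\frac12(t\Phi(t)+v\mathsf J(v)-1)$. This is nondecreasing and vanishes at $(t_*,v_*)$. Therefore
$$\mathcal F_*:=\mathcal F(t_*,v_*)=\min_{0<v\le1}\sup_{t>0}\mathcal F(t,v)\ge0,\tag{6}$$
where nonnegativity follows from $t\to\infty$.

By (6), $\mathcal F_*(\pi,0,0)$ is concave and nondecreasing in $\pi$, with supergradient $H(Q(\xi)\mid m)$. Likewise $\mathcal F_*$ is concave and nondecreasing in $\lambda$, with supergradient $e/2$. Both supergradients are evaluated at the current $v_*$. Taking $v=\mathsf V(1/\lambda)$ in (6) also gives
$$\mathcal F_*(1,\pi',\lambda)\le\mathcal G(1/\lambda)+H\big(Q'(\xi)\mid\sqrt\lambda\,\xi+\mathcal N(0,1)\big),\tag{7}$$
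and the last entropy tends to $0$ as $\lambda\to\infty$.

**The area argument.** We have
$$\partial_\pi\mathcal J_n(\pi,0,0)=H(Y_{12}\mid\mathbf O\text{ without }O_{12}),\qquad\partial_\lambda\mathcal J_n=\tfrac12\mathbb E\operatorname{Var}(S_{12}\mid\mathbf O).$$
Run a program that reaches $v$ close to $v_*$. For the first derivative, condition on $O_{12}$ being erased and bound the entropy by the logarithmic loss of $P_v(\cdot\mid M_{12})$. This loss is continuous in $M_{12}$ and has quadratic growth. For the second derivative, use a polynomial approximation of $\mathbb E[\xi\mid m,O]$ as an estimator.

By Lemma 2, the upper limits of the two derivatives are at most the two supergradients. Integrating, with Fatou's lemma,
$$\mathcal J_n(1,0,0)\le\mathcal F_*(1,0,0)+o(1),$$
$$\mathcal J_n(1,\pi',\lambda)-\mathcal J_n(1,\pi',0)\le\mathcal F_*(1,\pi',\lambda)-\mathcal F_*(1,\pi',0)+o(1).$$
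By (5), $\mathcal J_n(1,\pi',\lambda)\ge\mathcal G(1/\lambda)-o(1)$. Using (7) and letting $\lambda\to\infty$, we obtain
$$\liminf\,[\mathcal J_n(1,\pi',0)-\mathcal J_n(1,0,0)]\ge\mathcal F_*(1,\pi',0)-\mathcal F_*(1,0,0)\ge\pi'H(Q'(\xi)\mid Q(\xi),m).$$
The last step uses (6), and the entropy is evaluated at $v_*(1,\pi',0)$.

**The posterior of an entry.** By subadditivity of entropy, the bracket above is at most $o(1)$ plus $\pi'$ times the average of $H(Q'(S_{ij})\mid Y,\Xi)$. Divide by $\pi'$ and let $\pi'\to0$. The lower limit of this average is then at least $H(Q'(\xi)\mid Q(\xi),m)$ at $v_*$.

Now take a program for the original channel that reaches $v$ close to $v_*$. Predict $Q'(S_{ij})$ by the scalar conditional law given $m=M_{ij}$ and $Q(\xi)=Y_{ij}$. The logarithmic loss converges to the same entropy at $v$. The excess loss is the Kullback–Leibler divergence from the true posterior. By Pinsker's inequality, the prediction is thus close to the true posterior in mean total variation, with an error that vanishes as $n\to\infty$ and then $v\to v_*$.

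In the scalar model, $\mathbb E[g^\star-\xi\mid m,Q(\xi)]=\mathsf T(v)\varsigma$. Also $\mathbb E[\chi_h(\xi)\mid m,Q(\xi)]\to\varsigma$ in $L^2$ as $h\to0$. Fix $h$ small and choose, in order:

1. $Q'$ so fine that $\chi_h(\xi)$ is a function of $Q'(\xi)$ and $\xi$ is $L^2$-close to such a function;
2. $v$ close to $v_*$, and a last step $R$ with $\beta=1$ that is close to $g^\star(M,Y)$;
3. $N$ close to $R-S$, by Lemma 2.

Item 1 follows, and the limiting variance $t$ of $N_{12}$ is close to $t_*$.

**Orthogonality.** In each block of $N$, root $0$ is adjacent to at least two distinct features, with linear factors. This gives the first two identities of item 2.

In $\mathbb E_0[N_{0j}N_{0k}]$, vertex $0$ is erased and each contribution is $n^{-s/2}$ times a term. For $j=k$, the contributions with $s=0$ sum to $t+o(1)$. For $j\ne k$, recall that these blocks are 2-connected.

- If $s\le1$, both blocks would be erased except for at most one common vertex. That vertex would equal both $j$ and $k$, which is impossible.
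- If $s=2$, every unerased component left by deleting the two surviving common vertices is adjacent to both. So the term either connects $j$ to $k$, or has no edges and is constant.

A term $T$ that connects its roots satisfies $T*T^{\sf T}\in\mathcal T$. Hence $\mathbb E\operatorname{tr}(TT^{\sf T})^2=O(n^3)$ and $\mathbb E\|T\|/n\to0$. Contributions with $s\ge3$ have Frobenius norm $O(n^{-1/2})$. This proves item 2.

**The operator bound.** We have $\|\mathcal K\|^6\le\operatorname{tr}(\mathcal K\mathcal K^*)^3$. The expected trace is a sum of expected products of six blocks around a hexagon of distinct roots, none of which occurs as a non-root vertex. In a nonzero contribution every edge occurs at least twice. If the non-root vertex $v$ occurs in $k_v$ blocks, the contribution is $O(n^{-\sum_v(k_v-2)/2})$.

Number the blocks $1,\dots,6$. Each of the blocks $2,\dots,5$ contains two internally disjoint paths between its roots. On such a path, the first edge also occurs in the preceding block, the last edge occurs in the following block, and every edge occurs in some other block. So some interior vertex of the path occurs both in an earlier and in a later block.

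There are thus at least eight occurrences of vertices that are neither first nor last. Hence $\sum_v(k_v-2)\ge8$, which proves item 3. ∎

## D Proof of Theorem 1: possibility

Split the samples into batches of sizes $n_1\sim(1-2\delta)n$, $\delta n$ and $\delta n$. For small $\delta$, Lemma 1 and Proposition 1 give a matrix $R$ on the first batch with $\Lambda(t)<1$. In this appendix $c$, $u$ and $\Lambda$ refer to that batch.

**An informative subspace.** In the Gaussian model, the normalized matrix is an independent, asymptotically orthogonally invariant matrix plus a spike of strength $\theta=(1+\rho)/\sqrt c$ in the direction $u$. By the rank-one resolvent identity, the limiting spectral measure of $u/\|u\|$ has Cauchy transform $1/(1/G-\theta)$.

With $\vartheta=1/G$, equation (2) reads
$$z(\vartheta)=\vartheta+\frac t\vartheta+\frac1{\vartheta-c^{-1/2}} .$$
The derivative $z'$ increases on $[\theta,\infty)$, and $z'(\theta)=1-\Lambda(t)>0$. So $z(\theta)$ lies to the right of the support of $\mathcal L_t$, and the spectral measure has an atom of mass $1-\Lambda(t)$ there.

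Let $E$ be spanned by the eigenvectors of $R/\sqrt{n_1}$ with eigenvalues above a fixed level between the support and $z(\theta)$. The limiting measures are determined by their moments. Hence $\dim E=o(n)$ in probability, and the projection of $u$ on $E$ has norm of order $\sqrt n$.

Take a net of relative mesh a small constant in the sphere of radius $\sqrt{n_1}$ in $E$, and clip all entries at a large constant $L$. Since $\sum_j u_j^4=O(n)$, clipping changes inner products with $u$ by $O(n/\sqrt L)$. We obtain $e^{o(n)}$ candidates $\omega\in[-L,L]^{n_1}$, one of which has $\omega^{\sf T}u\ge\varepsilon_0n$ for a fixed $\varepsilon_0>0$.

**Testing the candidates.** Condition on the first batch. For a new sample $x=y\mu+z$, put
$$T_\omega(x)=n_1^{-1/2}\sum_j\omega_j\,1\{x_j^{\sf T}x/\sqrt p>\theta_1\}.$$
Let $A$ be the Gram matrix of the vectors $x_j/\|x_j\|$. With high probability $\|A\|\le C$, and uniformly in $j$ we have $\|x_j\|^2/p\to1$ and $u_j/\sqrt p\to0$. The Hadamard powers of $A$ satisfy $\|A^{\circ k}\|\le\|A\|$.

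Given $y$, expand $T_\omega$ in Wiener chaoses of $z$. The $r$-th contraction of the $k$-th kernel, $0<r<k$, has squared norm
$$n_1^{-2}\operatorname{tr}\big(DA^{\circ r}DA^{\circ(k-r)}\big)^2=O(1/n),$$
where $D$ is a bounded diagonal matrix. The Hermite coefficients of the summands converge in $\ell^2$, uniformly in $j$ and $y$. So the chaos tails are uniformly small, and the variances for the two labels differ by $o(1)$.

Vanishing contractions and uniformly small tails imply asymptotic normality [NP12, Theorem 6.3.1]. Arguing along subsequences makes this uniform in $\omega$. Thus, up to a common shift, $T_\omega$ given $y$ is asymptotically $\mathcal N(yb_\omega,\sigma_\omega^2)$, with bounded $\sigma_\omega$ and
$$b_\omega=\frac{e^{-\theta_1^2/2}}{\sqrt{2\pi}}\,\frac{\omega^{\sf T}u}{\sqrt{n_1p}}.$$
For a small fixed $\eta$, the characteristic function $\phi_\omega$ of $T_\omega$ therefore satisfies
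$$|\phi_\omega(2\eta)|/|\phi_\omega(\eta)|^4=1-\tan^4(\eta b_\omega)+o(1).$$

By Hoeffding's inequality, the second batch estimates this ratio uniformly over the $e^{o(n)}$ candidates. The empirical minimizer $\hat\omega$ has $|b_{\hat\omega}|$ bounded below. Label the third batch by the sign of $T_{\hat\omega}$ minus its empirical mean, and label the other samples $+1$. The overlap with $y$ is then of order $n$ with high probability. ∎

## E Proof of Theorem 1: impossibility

Let $n_0$ be the actual sample size. By Lemma 1, choose $\delta>0$ and $\Lambda_0>1$ such that $\Lambda(t_*)\ge\Lambda_0$ for every ratio in $[c/(1+\delta),c]$.

We may take $\mu\sim\mathcal N(0,\rho I_p/p)$. Indeed, the law of $(y,Y)$ depends only on $\|\mu\|$. With probability bounded below, $\|\mu\|$ is within $n_0^{-1/2}$ of $\sqrt\rho$. For such norms, the likelihood ratio of the original model has second moment at most $\exp(1)$. So events of vanishing probability transfer to the original model.

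### E.1 Side information

A *test point* is a pair $(\tau,x_0)$ with $x_0=\tau\mu+z_0$, where $\tau$ and $z_0\sim\mathcal N(0,I_p)$ are drawn afresh. It has type R if $\tau$ is uniform on $\{\pm1\}$, and type U if $\tau$ is uniform on $[-1,1]$.

Fix $K$, and let $b=\lfloor p^{1/4}\rfloor$ and $V_0=\{0\}$. For $k=1,\dots,K$:

- draw $b$ test points of each type, called *probes*, and let $V_k^-$ be spanned by them and $V_{k-1}$;
- draw a uniform $b$-dimensional subspace $B_k\perp V_k^-$, and set $V_k=V_k^-\oplus B_k$.

The data $\mathcal D_k$ consist of $Y$, the probes (with their $\tau$) and subspaces up to level $k$, and the projections of the samples on $V_k$.

Given the probes, $\mu$ is Gaussian with covariance at most $\rho I_p/p$. Its conditional mean has expected squared norm $O(b/p)$. Therefore $\|P_{V_K}\mu\|_2\to0$.

For a new test point, let $\mathcal D_k^+$ also contain $\tau$, $P_{V_k}x_0$ and $(Y_{0j})_j$. Define
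$$a=\mathbb E[\mu^{\sf T}z_0\mid\mathcal D_k^+],\qquad\mathcal I_k=\mathbb Ea^2\le\rho,\qquad s_k=\max(\mathcal I_k^{\rm R},\mathcal I_k^{\rm U}).$$
Let $\hat y$, $\hat u$, $\hat\mu$ be the conditional means of $y$, $u$, $P_{B_k}\mu$ given $\mathcal D_k$, and put
$$q_k^y=\mathbb E\hat y_1^2,\qquad q_k^u=\mathbb E\hat u_1^2,\qquad q_k^\mu=\frac pb\,\mathbb E\|\hat\mu\|^2\le\rho .$$

For fixed $p$, the quantities $\mathcal I_k^{\rm R},\mathcal I_k^{\rm U},q_k^y,q_k^\mu$ are bounded and nondecreasing in the sample size. So there is $n\in[n_0,(1+\delta)n_0]$ at which
$$\text{all their increments from }n-1\text{ to }n\text{ are at most }C/n,\tag{8}$$
with $C=C(K,\delta,\rho)$. By orthogonality, (8) bounds the mean square change of each conditional mean when one sample is removed.

We work at this $n$. Passing to a subsequence, we assume that $p/n$ and all these quantities converge, and we keep the same letters for their limits.

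### E.2 Fisher information controls the overlaps

**Lemma 3.** *In the limit, $q_k^y\le s_k$, $\;q_k^u\le(1+\rho)^2s_k$ and $\;q_k^\mu\le\rho^2s_k/c$.*

*Proof.* Treat sample $1$ as a test point for the others, and let $p_\tau$ be the density of the observations given $\tau$. Its score in $\tau$ is $a$. Hence
$$q^y=\frac12\int\frac{(p_1-p_{-1})^2}{p_1+p_{-1}}\le\int(\sqrt{p_1}-\sqrt{p_{-1}})^2\le\Big(\frac12\int_{-1}^1\mathbb E[a^2\mid\tau]^{1/2}d\tau\Big)^2\le\mathcal I^{\rm U}.$$
From $u_1=\|\mu\|^2y_1+\mu^{\sf T}z_1$ we get $\sqrt{q^u}\le\rho\sqrt{q^y}+\sqrt{\mathcal I^{\rm R}}+o(1)$. This gives the second bound.

For the third, let $\bar x_i=P_{B_k}x_i$ and $f_i=\hat y_i\bar x_i$. Condition first on all samples, labels, probes and subspaces up to level $k$. The Gaussian posterior mean of $\mu$ and the orthogonality of $B_k$ to the probes give
$$\Big(\frac p\rho+n+\sum_{\rm probes}\tau^2\Big)\hat\mu=\sum_if_i .\tag{9}$$

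Let $\mathbb E_i$ integrate over $(y_i,z_i)$, and put $D_i=1-\mathbb E_i$. Let $\hat\mu^{(i)}$ be computed without sample $i$. Then
$$\mathbb E[(\mathbb E_if_i)^{\sf T}\hat\mu^{(i)}]=\mathbb E[y_i\bar x_i^{\sf T}\hat\mu^{(i)}]=\mathbb E\|\hat\mu^{(i)}\|^2\le\mathbb E\|\hat\mu\|^2 .$$
Bessel's inequality gives $\|\mathbb E_if_i\|\le1+\|\mu\|$, and (8) gives $\|\hat\mu-\hat\mu^{(i)}\|_2=O(\sqrt b/n)$. Therefore
$$\sum_i\mathbb E[(\mathbb E_if_i)^{\sf T}\hat\mu]\le n\,\mathbb E\|\hat\mu\|^2+O(\sqrt b).$$

The $D_i$ are commuting orthogonal projections, so for $i\ne j$,
$$\mathbb E[(D_if_i)^{\sf T}D_jf_j]=\mathbb E[(D_j\hat y_i)(D_i\hat y_j)\,\bar x_i^{\sf T}\bar x_j]=O(\sqrt b\log n/n).$$
Here we used (8) and the fact that $|\bar x_i^{\sf T}\bar x_j|\le\sqrt b\log n$ outside an event of superpolynomially small probability. It follows that $\mathbb E\|\sum_iD_if_i\|^2\le nb\,(q^y+o(1))$.

Take the inner product of (9) with $\hat\mu$, take expectations, and divide by $b$. We obtain $q^\mu/\rho\le\sqrt{q^yq^\mu/c}$, which is the third bound. ∎

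### E.3 The response of the estimator

Fix $k<K$ and a type of test point. Let $P^\perp$ be the projection on $V_k^\perp$, and let $\mathbb E_0$ integrate over the test point only. Let $a^{(j)}$ be computed without sample $j$, and put $\psi_j=a-a^{(j)}$. By (8),
$$\sum_j\mathbb E\psi_j^2\le C.\tag{10}$$

**Lemma 4.** *There are an event $\mathcal A$ and a vector $d\in\mathbb R^n$, neither depending on the test point, with the following properties. The probability of $\mathcal A^c$ is superpolynomially small, and $d=0$ on $\mathcal A^c$. On $\mathcal A$, we have $\|X\|\le C\sqrt p$ and*
$$\mathbb E_0[a\,P^\perp z_0]=P^\perp Xd/\sqrt p.\tag{11}$$
*Moreover $\|d\|_2\le C$. For small $h$, the vector $d^h_j=\mathbb E_0[\psi_j\chi_h(S_{0j})]$ satisfies $\|d-d^h\|_2\le Ch^{1/3}+o(1)$.*

*Proof.* Let $\mathcal C_j$ be generated by all the underlying variables except $P^\perp z_0$, together with $(Y_{0i})_{i\ne j}$. We first show that $S_{0j}$ has a smooth conditional density $\varphi_j$ given $\mathcal C_j$.

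Let $\Delta$ be the difference of two conditionally independent copies of $P^\perp z_0$. Then
$$\mathbb E_0|\hat\varphi_j(\eta)|^2=\mathbb E_\Delta\cos(\eta\,x_j^{\sf T}\Delta/\sqrt p),$$
and the law of $\Delta$ does not involve sample $j$. Each copy is marginally standard Gaussian, so the right side is $2|\eta|/\sqrt p$-Lipschitz in $x_j$. Its mean over $z_j$ is at most $\mathbb E\exp(-\eta^2\|\Delta\|^2/2p)$.

The conditioning divides $V_k^\perp$ into at most $(\ell+1)^n$ regions. Summing over them, and bounding the Gaussian measure of a ball, gives
$$\mathbb P(\|\Delta\|\le r\sqrt p)\le(Cr)^{\dim V_k^\perp}.$$
So that mean is $O(|\eta|^{-J})$ for every fixed $J$.

Consider $\int(1+\eta^2)^4\,\mathbb E_0|\hat\varphi_j(\eta)|^2d\eta$. The part $|\eta|\le p^{1/40}$ has bounded mean and is $O(p^{-1/4})$-Lipschitz in $x_j$. The remaining part has superpolynomially small mean. Gaussian concentration, Markov's inequality and Fourier inversion give an event $\mathcal A$ of the stated probability on which $\|X\|\le C\sqrt p$ and
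$$\max_j\mathbb E_0\|\varphi_j\|_{C^3}^2\le C .$$

With $(l,r]=Y_{0j}$, put
$$\sigma_j=\frac{\varphi_j(l)-\varphi_j(r)}{\int_l^r\varphi_j},\qquad\sigma_j^h=\mathbb E[\chi_h(S_{0j})\mid\mathcal C_j,Y_{0j}].$$
On an interval of fixed length, $\sup\varphi\le C(\int\varphi)^{3/4}\|\varphi\|_{C^3}^{1/4}$. Applying this inside each cell bounds $\mathbb E_0\sigma_j^4$ and $\mathbb E_0(\sigma_j^h)^4$ by $C$ on $\mathcal A$. Also $\mathbb E_0|\sigma_j-\sigma_j^h|\le Ch$. Hölder's inequality then gives $\mathbb E_0(\sigma_j-\sigma_j^h)^2\le Ch^{2/3}$.

As a function of $P^\perp z_0$, the variable $a$ is constant between the hyperplanes $S_{0j}=\theta_i$. Their normals $P^\perp x_j$ are almost surely pairwise nonparallel. Gaussian integration by parts sums the jumps of $a$ across these hyperplanes, and gives (11) with $d_j=1_{\mathcal A}\mathbb E_0[a\sigma_j]$.

Finally, $\mathbb E[\sigma_j\mid\mathcal C_j]=0$ and $a^{(j)}$ is $\mathcal C_j$-measurable. So $d_j=1_{\mathcal A}\mathbb E_0[\psi_j\sigma_j]$, while $d_j^h=\mathbb E_0[\psi_j\sigma_j^h]$. The bounds follow from (10) and the Cauchy–Schwarz inequality. The event $\mathcal A^c$ contributes $o(1)$, because the $\psi_j$ have bounded fourth moments. ∎

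Let $a_{\rm lin}=z_0^{\sf T}P^\perp Xd/\sqrt p$ and $a_{\rm rem}=a-a_{\rm lin}$. By (11), and since $\|P_{V_K}\mu\|_2\to0$,
$$\mathcal I_k=\|a_{\rm lin}\|_2^2+\|a_{\rm rem}\|_2^2,\qquad\mathcal I_k=\mathbb E[a\,\mu^{\sf T}z_0]=\frac{\mathbb E[u^{\sf T}d]}{\sqrt p}+o(1).\tag{12}$$

The vector $d$ is nearly observable at the next level. Average the vector $(\psi_j\chi_h(S_{0j}))_j$ over the $b$ new probes of the chosen type, each used in place of the test point, and call the result $\tilde d$. It is $\mathcal D_{k+1}$-measurable and does not use $B_{k+1}$. By (10), $\|\tilde d-d^h\|_2^2\le C/(bh^2)$. Hence
$$\|d-\tilde d\|_2\le Ch^{1/3}+o(1).\tag{13}$$

### E.4 The linear part

Let $\zeta$ be the projection of $X\tilde d/\sqrt p$ on $(V_{k+1}^-)^\perp$, a space of dimension $p'\le p$. The subspace $B=B_{k+1}$ is uniform in this space, and $P_B\zeta$ is $\mathcal D_{k+1}$-measurable. Therefore
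$$\mathbb E[\mu^{\sf T}\zeta]=\frac{p'}b\,\mathbb E[\hat\mu^{\sf T}P_B\zeta]\le\sqrt{q^\mu_{k+1}}\,\|\zeta\|_2 .$$
By (12) and (13), up to errors $O(h^{1/3})+o(1)$, the left side equals $\mathcal I_k$ and $\|\zeta\|_2\le\|a_{\rm lin}\|_2$. Letting $h\to0$ and using Lemma 3,
$$\frac c{\rho^2}\,\mathcal I_k^2\le s_{k+1}\|a_{\rm lin}\|_2^2+o(1).\tag{14}$$

### E.5 The remainder

Let $Z'$ hold the coordinates of $z_0,\dots,z_n$ in $V_{k+1}^\perp$. It is a standard Gaussian matrix. Let $S'$, $Y'$ and $N$ be its arrays from Proposition 2.

**Checking the side information.** Give every index $0\le i\le n$ both a label $y_i$ and a parameter $\tau_i$ of the chosen type. Let $\Xi$ consist of two parts:

- $\mu$, the probes and subspaces, and all $y_i$, $\tau_i$ and $P_{V_{k+1}}z_i$;
- the positions and values at which the quantized inner product of $y_j\mu+z_j$ with $y_i\mu+z_i$, or with $\tau_i\mu+z_i$, differs from $Y'_{ij}$.

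The first part is independent of $Z'$. Each normalized inner product in the second part differs from $S'_{ij}$ by $o(1)$ in probability, so that part has entropy $o(n^2)$. Thus $I(Z';\Xi)=o(n^2)$.

The construction is exchangeable, so item 1 of Proposition 2 holds for each pair $(0,j)$. Moreover, $(Y',\Xi)$ determines $\mathcal D_{k+1}^+$, and $\|\chi_h(S_{0j})-\chi_h(S'_{0j})\|_2\to0$.

**A test function.** Take $\hat u$ at level $k+1$. Clip its entries at $L$, subtract their mean, and call the result $\omega$. Then $\mathbf 1^{\sf T}\omega=0$, $|\omega_j|\le2L$ and $\|\omega\|\le\|\hat u\|$. The entries of $\hat u$ have bounded fourth moments, and $\|\mathbf 1^{\sf T}\hat u\|_2=O(\sqrt n)$. Hence $\|\omega-\hat u\|_2/\sqrt n\le C/L+o(1)$. Put
$$T=\frac1{\sqrt n}\sum_j\omega_jN_{0j}.$$
By item 2 of Proposition 2, $T$ is orthogonal to $a_{\rm lin}$ and $\mathbb ET^2\le(t_*+\varepsilon)q^u_{k+1}+o(1)$. So
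$$\mathbb E[aT]\le\|a_{\rm rem}\|_2\sqrt{(t_*+\varepsilon)\,q^u_{k+1}}+o(1).\tag{15}$$

To compute the left side, write $a=a^{(j)}+\psi_j$ in the $j$-th summand.

The variable $a^{(j)}$ does not depend on sample $j$, and $\omega_j$ does not depend on the test point. Conditioning on everything else, item 3 gives $\mathbb E[a^{(j)}\omega_jN_{0j}]=O(Ln^{-2/3})$. These terms contribute $O(Ln^{-1/6})$ in total.

The product $\psi_j\omega_j$ is $(Y',\Xi)$-measurable. By item 1 and (10), we may replace $N_{0j}$ by $t_*\chi_h(S_{0j})$ in the remaining terms, at a total cost of $O(L\varepsilon)+o(1)$. Therefore
$$\mathbb E[aT]=\frac{t_*}{\sqrt n}\,\mathbb E[\omega^{\sf T}d^h]+O(L\varepsilon)+o(1).$$

Since $\mathbb E[(u-\hat u)^{\sf T}\tilde d]=0$, equations (12) and (13) turn this into
$$\mathbb E[aT]=t_*\sqrt c\;\mathcal I_k+O(L\varepsilon+h^{1/3}+1/L)+o(1).$$
Choose $L$ large, then $\varepsilon$ small, then $h$ small. With (15) and Lemma 3,
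$$\frac{ct_*}{(1+\rho)^2}\,\mathcal I_k^2\le s_{k+1}\|a_{\rm rem}\|_2^2+o(1).\tag{16}$$

### E.6 Conclusion

Adding (14) and (16), and using (12), gives $\Lambda_0\mathcal I_k^2\le s_{k+1}\mathcal I_k$ in the limit, for both types of test point. Hence $s_k\le s_{k+1}/\Lambda_0$, and
$$q_1^y\le s_1\le\rho\,\Lambda_0^{1-K}.$$

The data $\mathcal D_1$ contain a probe of type R, which is a labelled sample, together with its inner products with the other samples. So in the model with $n_0$ samples,
$$\mathbb E\big(\mathbb E[y_1y_2\mid Y]\big)^2\le q_1^y .$$
Since $K$ and the subsequence were arbitrary, the left side tends to $0$. For any estimator $\hat y(Y)\in\{\pm1\}^{n_0}$, we conclude that
$$\frac1{n_0^2}\,\mathbb E(\hat y^{\sf T}y)^2\le\frac1{n_0}+\mathbb E\big|\mathbb E[y_1y_2\mid Y]\big|\longrightarrow0 .\qquad∎$$
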